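\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\nx}{\operatorname{next}}

\begin{document}

\title{ON THE DIMENSION OF THE SET OF STRONGLY STABLE FRACTIONAL MATCHINGS IN RANDOM MANY-TO-ONE MARKETS}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a market with $m$ firms of quota $q$ and $qm$ workers, whose strict and complete rankings are independent and uniformly random. Suppose that $\ln q/\ln m\to\kappa<\infty$. The strongly stable fractional matchings form a union of cubes. We prove that the dimension of this set, divided by $\ln m$, converges in probability to $a_\kappa/2$, where $a_\kappa\ge e$ solves $a(\ln a-1)=2\kappa$. For the marriage market the limit is $e/2$. The same law holds for the width of the rotation poset. We also find, up to a factor $m^{o(1)}$, the typical number of cubes of dimension $(c/2+o(1))\ln m$ for every $0\le c<a_\kappa$. This number has a phase transition at $c=a_\kappa-2$.
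\end{abstract}

\noindent\textit{MSC subject classification:} Primary: 91B68; secondary: 60C05.

\section{Introduction.}

A market that assigns workers to firms, or students to schools, often has several stable matchings. A designer may choose among them by lottery. Such a lottery can still be blocked before the draw, since a firm and a worker may both want a higher probability of being together. Roth \textit{et al.} \cite{RRV} call a fractional matching \textit{strongly stable} when no pair has this incentive. In school choice, Kesten and \"Unver \cite{KU} call the property ex-ante stability.

With strict preferences, strong stability forces a rigid form. Roth \textit{et al.} \cite{RRV} and Schlegel \cite{Sch} show that each agent randomizes over at most one position. Neme and Oviedo \cite{NO} characterize the whole set for many-to-one markets: it is the union of the convex hulls of the \textit{connected sets} of stable matchings. Each such hull is a cube. Its directions are disjoint cycles of agents, and each cycle can be settled by its own coin.

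The characterization does not say how large or how numerous the cubes are. The dimension of the largest one is the number of independent coins that a strongly stable lottery can use. With $m$ firms it lies between $0$ and $m/2$, and examples show that it can vanish or grow linearly. We determine its typical value.

The standard benchmark for such a question is the uniformly random market. For $n$ men and $n$ women, Knuth \cite{Knu} gives an integral for the expected number of stable matchings, and Pittel \cite{P89} shows that it is asymptotic to $e^{-1}n\ln n$. Pittel \cite{P92} proves that there are at least $n^{1/2-o(1)}$ stable matchings with high probability. Lennon and Pittel \cite{LP} obtain the order $n\ln n$ with probability at least $0.84$. Knuth \textit{et al.} \cite{KMP}, Pittel \textit{et al.} \cite{PSV} and Ashlagi \textit{et al.} \cite{AKL} study the stable partners of individual agents. We know of no earlier asymptotic formula for the dimension, even in the marriage market.

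We consider $m$ firms of quota $q=m^{\kappa+o(1)}$ and exactly $n=qm$ workers, with independent, uniformly random, complete rankings. Our main result (Theorem \ref{dim}) is that, with high probability, the dimension equals
\[
\Big(\frac{a_\kappa}{2}+o(1)\Big)\ln m,\qquad\text{where } a_\kappa\ge e \text{ and } a_\kappa(\ln a_\kappa-1)=2\kappa .
\]
The constant is $e/2\approx1.36$ for every fixed quota, and about $2.16$ when $q=m$. The same formula gives the width of the rotation poset and the order dimension of the lattice of stable matchings (Corollary \ref{width}).

Theorem \ref{faces} gives the polynomial growth rate of the number of cubes of each dimension $(c/2+o(1))\ln m$ with $c<a_\kappa$. For $c\le a_\kappa-2$ the rate is the one suggested by a first moment calculation. Beyond that point the rate is smaller, and it is already attained by the faces of a single largest cube. In dimension zero, the theorem gives $n^{1+o(1)}$ stable matchings for all these quotas. We also show that the largest number of workers whom a strongly stable lottery can randomize is $m^{1/2+o(1)}$ (Corollary \ref{support}).

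For the upper bounds, we extend Knuth's integral to quotas and compare the cycles at a stable matching with those of a random mapping. Related integrals appear in \cite{LP,PSV}, and Chin and Michelen \cite{CM} count cycles around a stable matching in the roommates problem. A union bound over the largest cubes gives the wrong constant. We obtain the right one by counting all their faces with suitable weights.

For the lower bounds, we reveal the preferences along Gusfield's search for rotations \cite{Gus}, in the spirit of \cite{KMP,AKL}. This search resembles the cycle popping of D.~B. Wilson \cite{W96}. We expose cycles through runs of a random mapping, a device used by Aldous and Pitman \cite{AP}, and select favourable moments on many time scales. The division into scales is borrowed from the study of branching random walks (see Kistler \cite{Kis}).

Section 2 presents the market and its cubes. Section 3 bounds the number of cubes from above, and Section 4 constructs many large ones. Section 5 combines the two into the main results. The exploration procedure and the proofs of the lemmas are in the Appendix.

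\section{Preliminary Results.}

There is a set $F$ of $m\ge2$ firms and a set $W$ of $n=qm$ workers. Each firm has quota $q$ and responsive preferences. All pairs are acceptable, and all rankings of individuals are strict. We describe the ranking of firm $f$ by distinct \textit{scores} $U_{fw}\in(0,1)$, where a lower score is better.

Every stable matching fills all positions. So by a \textit{matching} $\mu$ we mean an assignment of a firm $\mu(w)$ to each worker that gives each firm a set $\mu(f)$ of $q$ workers. The \textit{marginal worker} of $f$ is its worst worker, and her score is the \textit{cutoff} $y_f(\mu)$. Firm $f$ \textit{admits} $w$ at $\mu$ if $w\notin\mu(f)$ and $U_{fw}<y_f(\mu)$. The matching is \textit{stable} if no worker prefers a firm that admits her to her own firm.

\begin{definition}
A nonnegative matrix $x$ with $\sum_w x_{fw}\le q$ and $\sum_f x_{fw}\le1$ is a \textbf{strongly stable fractional matching} if, for every pair $(f,w)$,
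\begin{equation}\label{ss}
\Big[q-\sum_{j\succeq_f w}x_{fj}\Big]\cdot\Big[1-\sum_{i\succeq_w f}x_{iw}\Big]=0 .
\end{equation}
The set of these matrices is denoted by $SSF$.
\end{definition}

\subsection{Cycles and Cubes.}

\begin{definition}
Let $\mu$ be stable and let $w$ be the marginal worker of $f$. Among the firms that admit $w$, let $\nx_\mu(f)$ be her favourite, if there is one. Let $\Phi(\mu)$ be the set of \textbf{cycles} of the partial map $\nx_\mu$. To \textbf{eliminate} a cycle is to move the marginal worker of each of its firms $f$ to $\nx_\mu(f)$.
\end{definition}

We identify a cycle with its set of moves. For $K\subseteq\Phi(\mu)$, let $\mu[K]$ be the result of eliminating the cycles in $K$. Let $Q(\mu,K)$ be the convex hull of the incidence vectors of the matchings $\mu[K']$ with $K'\subseteq K$. The cycles are disjoint, so $Q(\mu,K)$ is an affine image of a cube and has dimension $|K|$. We call these sets the \textit{cubes} of the market. Their vertex sets are the connected sets of \cite{NO}, read from the end that workers prefer.

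\begin{lemma}[Neme and Oviedo \cite{NO}]\label{cubes}
Every matching $\mu[K]$ is stable, and $SSF$ is the union of the cubes $Q(\mu,\Phi(\mu))$ over all stable matchings $\mu$.
\end{lemma}
\begin{proof} The Appendix has a short proof for our orientation of the cycles.\end{proof}

\begin{lemma}[Irving and Leather \cite{IL}; see \cite{BAM,CMS} for quotas]\label{poset}
The cycles of all stable matchings form a poset $R$, the \textbf{rotation poset}, with the following properties. There is a bijection $\Delta$ from the stable matchings to the down-closed subsets of $R$. The set $\Phi(\mu)$ consists of the minimal elements of $R\setminus\Delta(\mu)$, and $\Delta(\mu[K])=\Delta(\mu)\cup K$.
\end{lemma}

The case $q>1$ also follows from the case $q=1$ by splitting each firm into ordered positions. By Lemma \ref{poset}, the cubes of the market correspond to a family of faces of $[0,1]^R$ that is closed under taking faces.

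Let $N_k$ be the number of cubes of dimension $k$, and put
\[
D=\dim SSF=\max_\mu|\Phi(\mu)|,\qquad Z(z)=\sum_k N_kz^k .
\]
A cube of dimension $d$ has $\binom dk2^{d-k}$ faces of dimension $k$. Hence
\begin{equation}\label{onecube}
Z(z)\ge(2+z)^D\qquad\text{for } z\ge0 .
\end{equation}

\begin{example}
Let $q=1$ and $m=3$, with indices modulo $3$. Worker $w_i$ ranks $f_i,f_{i+1},f_{i+2}$, and firm $f_i$ ranks $w_{i+1},w_{i+2},w_i$. The stable matchings are $\mu^j(w_i)=f_{i+j}$ for $j=0,1,2$. Their convex hull is a triangle, but $SSF$ consists only of the two sides that meet at $\mu^1$. Thus $D=1$ and $Z(z)=3+2z$. Now take $k$ copies in which all agents rank their own copy first. Then $D=k=m/3$ and $Z(z)=(3+2z)^k$.
\end{example}

\subsection{The Random Market.}

From now on, the scores are independent and uniform on $(0,1)$. The workers' rankings are uniform, and independent of each other and of the scores. We let $m\to\infty$, with $q=q(m)$ satisfying
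\[
\ln q/\ln m\to\kappa\in[0,\infty).
\]
These assumptions apply to all the probabilistic statements below. We write $\ell=\ln m$, and inequalities are meant for large $m$. An event holds \textit{with high probability} (w.h.p.) if its probability tends to $1$.

Put $I(a)=a\ln a-a+1$. This function increases on $[1,\infty)$, and $I(a_\kappa)=1+2\kappa$. For a matching $\mu$, put
\[
Y(\mu)=\sum_f y_f(\mu),\qquad p_f(\mu)=y_f(\mu)/Y(\mu).
\]

\section{An Upper Bound on the Number of Cubes.}

The first lemma bounds the expected number of stable matchings and controls their cutoffs at the same time.

\begin{lemma}\label{first}
Let $\pi$ have the Dirichlet distribution with $m$ parameters equal to $q$. For every measurable $H\ge0$ on the simplex,
\[
\E\sum_{\mu\text{ stable}}H(p(\mu))\le(1+n\ell)\,\E H(\pi).
\]
\end{lemma}
\begin{proof} See the Appendix.\end{proof}

The second lemma says that $\nx_\mu$ is dominated by a random mapping with weights close to $p(\mu)$.

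\begin{lemma}\label{pointer}
Fix a matching $\mu$. Condition on the scores of its pairs and on its stability. Then the values $\nx_\mu(f)$, $f\in F$, are independent. If $\max_i p_i<1/3$, then
\[
\PP(\nx_\mu(f)=g)\le \frac{p_g}{1-3\max_i p_i}.
\]
\end{lemma}
\begin{proof} See the Appendix.\end{proof}

\begin{theorem}\label{upper}
For each fixed $z>0$, w.h.p. $Z(z)\le n\,m^{z/2}\ell^2$. Moreover, w.h.p. no stable matching has more than $3\sqrt{m\ln n}$ firms on its cycles.
\end{theorem}
\begin{proof}
Call $\mu$ \textit{regular} if $\max_f p_f(\mu)\le\ell^2/m$. Write $\pi_f=G_f/\sum_iG_i$ with independent Gamma variables of shape $q$. Chernoff bounds give
\[
\PP\big(\max_f\pi_f>\ell^2/m\big)\le m2^qe^{-q\ell^2/4}+e^{-n/8}.
\]
By Lemma \ref{first}, w.h.p. every stable matching is regular.

Let $A_L(\mu)$ be the sum of $z^{|K|}$ over the sets $K\subseteq\Phi(\mu)$ that cover exactly $L$ firms. Such a set is a permutation of $L$ firms with $|K|$ cycles. The sum of $z^{\#\text{cycles}}$ over all permutations of $L$ elements is $L!\binom{L+z-1}{L}$. Let $e_L$ be the elementary symmetric polynomial of degree $L$. Maclaurin's inequality gives
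\begin{equation}\label{mac}
L!\,e_L(p)\le\prod_{i<L}(1-i/m)\le e^{-L(L-1)/(2m)}.
\end{equation}
Condition as in Lemma \ref{pointer}, with $\mu$ regular. Since $(1-3\ell^2/m)^{-1}\le e^{4\ell^2/m}$, the conditional mean of $A_L(\mu)$ is at most
\begin{equation}\label{AL}
\binom{L+z-1}{L}\exp\Big(\frac{5L\ell^2}{m}-\frac{L^2}{2m}\Big)\le2\binom{L+z-1}{L}e^{-L^2/(4m)} .
\end{equation}
The binomial coefficient is $O((L+1)^{z-1})$, so the sum over $L$ is $O(m^{z/2})$. By Lemma \ref{first} with $H=1$, the regular stable matchings contribute $O(n\ell m^{z/2})$ to $Z(z)$ in expectation. Markov's inequality proves the first claim.

For the second claim, take $z=1$ and sum (\ref{AL}) over $3\sqrt{m\ln n}<L\le m$. The expected number of regular stable matchings with that many firms on cycles is at most $(1+n\ell)\,2m\,n^{-9/4}$, which tends to $0$.
\end{proof}

For large $z$, Theorem \ref{upper} is not sharp. The next lemma, which holds in every market, transfers a bound at one value of $z$ to all larger values.

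\begin{lemma}\label{mono}
If $0\le z_0\le z$ and $\theta=\ln(2+z)/\ln(2+z_0)$, then $Z(z)\le Z(z_0)^\theta$.
\end{lemma}
\begin{proof} See the Appendix.\end{proof}

\section{Finding Many Large Cubes.}

The exploration procedure of the Appendix reveals the preferences one proposal at a time. It produces stable matchings $\mu_0,\mu_1,\ldots$, each obtained from the previous one by eliminating at most one cycle. Let $\mathcal H_t$ be the information revealed by time $t$. The procedure halts at a stopping time $T$, when one of three regularity conditions fails.

\begin{lemma}\label{stop}
W.h.p. $T>n$.
\end{lemma}
\begin{proof} See the Appendix.\end{proof}

A cycle can be present long before the procedure finds it. The following lemma estimates the chance that the procedure is about to find many cycles that were present throughout a given period.

\begin{lemma}\label{test}
Fix $a\ge1$ and $\varepsilon,\delta>0$ with $\delta I(a)<\varepsilon$. Put $b=\lfloor m^\delta\rfloor$ and $d=\lceil a\delta\ell\rceil$. There is a number $\gamma=m^{-\delta I(a)+o(1)}$ in $(0,1]$ with the following property. Let $s,t,\tau$ be integers with
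\[
0\le s\le t\le s+\tau,\qquad \tau\ge m^{1/2+\varepsilon},\qquad b\tau\le m^{1-\varepsilon}\ell .
\]
Let $\mathcal E(s,t,\tau)$ be the event that either $T\le t+b\tau$, or at least $d$ cycles eliminated during $(t,t+b\tau]$ belong to $\Phi(\mu_u)$ for every $u\in[s,t]$. Then
\[
\PP(\mathcal E(s,t,\tau)\mid\mathcal H_t)\ge\gamma .
\]
\end{lemma}
\begin{proof} See the Appendix.\end{proof}

We apply this lemma on a sequence of nested time scales.

\begin{theorem}\label{lower}
Fix $1\le a\le a_\kappa$ and $\eta>0$. W.h.p. the market has at least $m^{\kappa+(a-a\ln a)/2-\eta}$ cubes of dimension at least $(a/2-\eta)\ell$, no two of which share a vertex.
\end{theorem}
\begin{proof}
Write $I=I(a)$, so that $-2\kappa\le1-I\le1$. Choose $0<\varepsilon<1/8$ with $3a\varepsilon<\eta$. Choose an integer $J$ so large that
\[
\delta=\frac{1/2-2\varepsilon}{J+1}\qquad\text{satisfies}\qquad\delta(2+I)<\varepsilon .
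\]
Take $b,d,\gamma$ from Lemma \ref{test}, and define
\[
\tau_0=b\lceil m^{1/2+\varepsilon}\rceil,\qquad\tau_{j+1}=2b\tau_j,\qquad x_j=\gamma(\gamma b/2)^j .
\]
Then $\tau_J=m^{1-\varepsilon+o(1)}$ and $\tau_J\le m^{1-\varepsilon}\ell$.

\medskip\noindent\textbf{Step 1: Selecting times.}
A \textit{$j$-block} is a time interval $(s,t]$ of length $\tau_j$. The first half of a $(j+1)$-block is divided into $b$ consecutive $j$-blocks, its \textit{children}. A child $(s,t]$ \textit{passes} if $\mathcal E(s,t,\tau_j)$ occurs. This is known by the end of its parent.

Each block selects a set of times, as follows. A $0$-block starting at $s$ selects $s$ if $\mathcal E(s,s,\lceil m^{1/2+\varepsilon}\rceil)$ occurs, and selects nothing otherwise. A $(j+1)$-block examines its children in order. It stops when they are exhausted, or as soon as the examined children have together selected at least $bx_j$ times. It then selects the times selected by those examined children that pass.

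Let $X$ be the number of times selected by a $j$-block $(s,t]$. It is $\mathcal H_t$-measurable. We claim that
\begin{equation}\label{block}
\E[X\mid\mathcal H_s]\ge x_j,\qquad X\le B_j:=1+b\sum_{i<j}x_i .
\end{equation}
For $j=0$ this follows from Lemma \ref{test}. Assume it for $j$ and consider a $(j+1)$-block, conditionally on the history at its start. Let $\Sigma$ be the total number of times selected by its examined children. Then $\Sigma\le bx_j+B_j=B_{j+1}$.

If $\Sigma\ge bx_j$ has probability at least $1/2$, then $\E\Sigma\ge bx_j/2$. Otherwise every child is examined with probability at least $1/2$. Whether it is examined is known at its start, so again $\E\Sigma\ge bx_j/2$. Given the history at its end, each child passes with probability at least $\gamma$. Hence the block selects at least $\gamma bx_j/2=x_{j+1}$ times on average, and (\ref{block}) follows.

\medskip\noindent\textbf{Step 2: Many times are selected.}
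Place $M=\lfloor n/\tau_J\rfloor=m^{\kappa+\varepsilon+o(1)}$ consecutive $J$-blocks in $(0,n]$. We have
\[
Mx_J=m^{\alpha+o(1)},\qquad\alpha=\kappa+\varepsilon-\delta+(1/2-2\varepsilon)(1-I).
\]
The bounds on $1-I$ give
\[
\alpha\ge\varepsilon-\delta>\delta\qquad\text{and}\qquad\alpha\ge\kappa+(1-I)/2-2\varepsilon .
\]
The sequence $x_j$ is geometric and $x_0\le1$, so $B_J\le1+Jb\max(1,x_J)$. Both $M/b$ and $Mx_J/b$ tend to infinity. Therefore $Mx_J/B_J\to\infty$.

By (\ref{block}) and convexity, each $J$-block satisfies
\[
\E[e^{-X/B_J}\mid\mathcal H_s]\le e^{-(1-1/e)x_J/B_J}.
\]
So the probability that the $M$ blocks select fewer than $Mx_J/2$ times is at most $e^{-(1/2-1/e)Mx_J/B_J}$, which tends to $0$. Since $1-I=a-a\ln a$, w.h.p. at least $m^{\kappa+(a-a\ln a)/2-\eta}$ times are selected.

\medskip\noindent\textbf{Step 3: Selected times give disjoint cubes.}
By Lemma \ref{stop} we may assume that $T>n$. Let $u$ be a time selected by a $J$-block. For each $j<J$, the $j$-block that selected $u$ has passed. This gives $d$ cycles of $\Phi(\mu_u)$ that are eliminated after that block ends and no later than its parent ends. These $J$ periods are disjoint, and by Lemma \ref{poset} no cycle is eliminated twice. We obtain a set $K_u\subseteq\Phi(\mu_u)$ with
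\[
|K_u|=Jd\ge a(1/2-3\varepsilon)\ell\ge(a/2-\eta)\ell .
\]
Some cycle $\sigma$ is eliminated during the $0$-block that starts at $u$. It is not in $K_u$, whose members are eliminated later. Thus no vertex $\mu$ of $Q(\mu_u,K_u)$ has $\sigma\in\Delta(\mu)$. For every selected $u'>u$, all vertices $\mu$ of $Q(\mu_{u'},K_{u'})$ have $\sigma\in\Delta(\mu)$. Hence no two of these cubes share a vertex.
\end{proof}

\section{The Dimension and the Faces of the Set of Strongly Stable Fractional Matchings.}

The bounds of the last two sections match.

\begin{theorem}\label{dim}
In the uniformly random market with $m$ firms of quota $q$ and $qm$ workers, suppose that $\ln q/\ln m\to\kappa<\infty$. Then
\[
\frac{\dim SSF}{\ln m}\longrightarrow\frac{a_\kappa}{2}\qquad\text{in probability.}
\]
In particular, the limit is $e/2$ for every fixed $q$.
\end{theorem}
\begin{proof}
Apply Theorem \ref{upper} with $z=a_\kappa-2>0$. Since $\kappa+a_\kappa/2=(a_\kappa/2)\ln a_\kappa$, w.h.p.
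\begin{equation}\label{critical}
Z(a_\kappa-2)\le m^{(a_\kappa/2)\ln a_\kappa+o(1)}.
\end{equation}
By (\ref{onecube}), the left side is at least $a_\kappa^D$. Hence $D\le(a_\kappa/2+o(1))\ell$. Theorem \ref{lower} with $a=a_\kappa$ gives $D\ge(a_\kappa/2-\eta)\ell$ w.h.p., for every $\eta>0$.
\end{proof}

The same bounds determine the number of cubes, that is, the number of connected sets of each size. We use the convention $0\ln0=0$.

\begin{theorem}\label{faces}
In the market of Theorem \ref{dim}, let $k=k(m)$ satisfy $k/\ln m\to c/2$, where $0\le c<a_\kappa$. Then $\ln N_k/\ln m$ converges in probability to
\[
\begin{cases}
1+\kappa+\frac12(c-c\ln c) & \text{if } c\le a_\kappa-2,\\[6pt]
\frac12\Big[a_\kappa\ln a_\kappa-c\ln c-(a_\kappa-c)\ln\frac{a_\kappa-c}{2}\Big] & \text{if } c\ge a_\kappa-2 .
\end{cases}
\]
\end{theorem}
\begin{proof}
\textbf{Lower bound.} Apply Theorem \ref{lower} with $a=\min(c+2,a_\kappa)>c$. By Stirling's formula, a cube of dimension $(a/2+o(1))\ell$ has $m^{\beta+o(1)}$ faces of dimension $k$, where
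\[
\beta=\tfrac12\Big[a\ln a-c\ln c-(a-c)\ln\tfrac{a-c}{2}\Big].
\]
Cubes without a common vertex have no common face. Letting $\eta$ tend to $0$, we obtain the lower bound $\kappa+(a-a\ln a)/2+\beta$. For each of the two values of $a$, this is the stated limit.

\textbf{Upper bound.} We use $N_k\le Z(z)z^{-k}$ for $z>0$. If $0<c\le a_\kappa-2$, apply Theorem \ref{upper} with $z=c$. If $c=0$, apply it with a fixed $z>0$ and then let $z$ tend to $0$.

If $c>a_\kappa-2$, take $z=2c/(a_\kappa-c)$, which exceeds $a_\kappa-2$. By Lemma \ref{mono} and (\ref{critical}), w.h.p.
\[
Z(z)\le m^{(a_\kappa/2)\ln(2+z)+o(1)}.
\]
The resulting exponent $(a_\kappa/2)\ln(2+z)-(c/2)\ln z$ equals the stated limit.
\end{proof}

The second expression in Theorem \ref{faces} is the growth rate of the number of $k$-faces of one cube of dimension $(a_\kappa/2)\ell$. The first expression stays positive beyond $c=a_\kappa$. This explains why a direct union bound does not give Theorem \ref{dim}.

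\begin{corollary}\label{width}
In the market of Theorem \ref{dim}, the width of the rotation poset and the order dimension of the lattice of stable matchings are both $(a_\kappa/2+o(1))\ln m$ w.h.p.
\end{corollary}
\begin{proof}
Each $\Phi(\mu)$ is an antichain of $R$. Conversely, the elements of an antichain $A$ are minimal outside the down-closed set of elements strictly below some member of $A$. So the width of $R$ is $D$, by Lemma \ref{poset}. The order dimension of the lattice of down-closed subsets of a finite poset equals the width of that poset (Dilworth \cite{Dil}).
\end{proof}

Finally, we bound the number of workers who can be affected by a strongly stable lottery.

\begin{lemma}\label{long}
W.h.p. $\Phi(\mu_0)$ contains a cycle with at least $\sqrt m/\ell^4$ firms.
\end{lemma}
\begin{proof} See the Appendix.\end{proof}

\begin{corollary}\label{support}
In the market of Theorem \ref{dim}, w.h.p. every strongly stable fractional matching assigns all but at most $3\sqrt{m\ln n}$ workers deterministically, and some strongly stable fractional matching randomizes at least $\sqrt m/(\ln m)^4$ workers.
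\end{corollary}
\begin{proof}
A point of $Q(\mu,\Phi(\mu))$ randomizes at most one worker for each firm on a cycle, and the centre of the cube attains this number. Apply Lemma \ref{cubes}, Theorem \ref{upper} and Lemma \ref{long}.
\end{proof}

\section*{Conclusions.}

A typical balanced market has $n^{1+o(1)}$ stable matchings. Yet a strongly stable lottery can use only logarithmically many independent coins, and it can affect only $m^{1/2+o(1)}$ workers. We have found the exact leading constant for the number of coins and the growth rates of the numbers of cubes, for all quotas of polynomial size. The results assume independent uniform rankings, equal quotas, and as many workers as positions. We do not treat unbalanced markets, correlated preferences, or the second-order term of the dimension.

\appendix
\section{Appendix}

\subsection*{The exploration procedure:}

A \textit{proposal} by a worker reveals her best untried firm and her score at that firm. Given all earlier proposals, the firm is uniform among those she has not tried, and the score is uniform and independent. The procedure maintains a stable matching and a \textit{path} $(f_0,\ldots,f_r)$ of distinct firms.

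\medskip\noindent\textbf{Step 1:} Run worker-proposing deferred acceptance, one proposal at a time. Let $\mu_0$ be the result. Start with the path $(f_0)$, for a fixed firm $f_0$.

\medskip\noindent\textbf{Step 2:} The marginal worker of $f_r$ is \textit{active}. She makes one proposal, say to $g$. It is \textit{successful} if $g$ admits her at the current matching. If it is unsuccessful, repeat Step 2. If it is successful and $g$ is not on the path, append $g$ and repeat Step 2.

\medskip\noindent\textbf{Step 3:} If it is successful and $g=f_i$, eliminate the cycle $(f_i,\ldots,f_r)$. If $i>0$ and $f_i$ no longer admits the marginal worker of $f_{i-1}$, the new path is $(f_0,\ldots,f_{i-1})$. Otherwise it is $(f_0,\ldots,f_i)$. Return to Step 2.

\medskip
Cutoffs never increase, and an elimination changes only the firms on its cycle. It follows by induction that the following statements hold at all times.
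\begin{itemize}
\item For $i<r$, the marginal worker of $f_i$ has proposed exactly down to $f_{i+1}$, which is the current value of $\nx(f_i)$.
\item The active worker has not yet proposed to any firm that currently admits her.
\item Every other worker has proposed exactly down to her own firm.
\end{itemize}
In particular, Step 3 does eliminate a cycle of the current matching.

Time $t$ counts the proposals made after Step 1, and $\mu_t$ is the matching at time $t$. The \textit{weight} of a set of firms is the sum of their current cutoffs. The procedure halts at the first time $T\ge0$ at which one of these conditions fails:
\begin{enumerate}
\item[(i)] $Y(\mu_t)\ge m/\ell^3$;
\item[(ii)] no worker has made more than $\ell^6$ proposals in total;
\item[(iii)] the path has weight at most $\sqrt m\,\ell^3$.
\end{enumerate}

\subsection*{Lemmas and Proofs.}

\begin{proof}[Proof of Lemma \ref{cubes}]
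Let $x\in Q(\mu,\Phi(\mu))$. Under $x$, each firm $f$ is filled by workers with scores at most $y_f(\mu)$. Fix a pair $(f,w)$. The second factor of (\ref{ss}) vanishes unless $w$ prefers $f$ to some firm in her support. In that case, either $w$ is the marginal worker of $f$, or $f\ne\mu(w)$ and $f$ does not admit her. Either way $U_{fw}\ge y_f(\mu)$, so the first factor vanishes. Thus $x\in SSF$. In particular, the vertices of the cube are stable.

Conversely, let $x\in SSF$. All capacities are filled, since an unfilled firm and an unfilled worker would violate (\ref{ss}). Call a pair \textit{fractional} if $0<x_{fw}<1$. By (\ref{ss}), such a pair is the worst pair in the support of $f$ or of $w$. So there are at most as many fractional pairs as agents involved in them. Each involved agent lies in at least two. Hence each lies in exactly two, its worst pair is one of them, and each fractional pair is worst for exactly one of its agents.

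Give each worker her best firm in the support. Each involved firm then receives $q-1$ deterministic workers and its worst worker. So we obtain a matching $\mu$, and $y_f(\mu)$ is the largest score in the support of $f$. If $w$ prefers $f\ne\mu(w)$ to her worst firm in the support, then the first factor of (\ref{ss}) vanishes, and $f$ does not admit her. Therefore $\mu$ is stable.

A worker with two firms $f\succ_w g$ is marginal at $f$ and admitted by $g$, so $g=\nx_\mu(f)$. The fractional pairs thus form cycles of $\Phi(\mu)$, and $x\in Q(\mu,\Phi(\mu))$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{first}]
Fix one of the $n!/(q!)^m$ matchings. Its cutoffs are independent, each with density $qy^{q-1}$. Condition on the scores of its pairs. Generate each worker's ranking by giving the firms independent uniform labels, a lower label being better. A worker of firm $f$ is in no blocking pair with probability
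\[
\varphi_f=\int_0^1\prod_{i\ne f}(1-vy_i)\,dv .
\]
These events are independent across workers. So the expectation in the lemma equals
\begin{equation}\label{integral}
\frac{n!}{((q-1)!)^m}\int_{(0,1)^m}H(p)\prod_f(y_f\varphi_f)^q\,\frac{dy}{\prod_fy_f}.
\end{equation}
Integrating the derivative of $\prod_i(1-vy_i)$ gives
\[
\sum_fy_f\varphi_f=1-\prod_f(1-y_f)\le\min(1,Y).
\]
If $y_f\ge y_g$, then $\varphi_f\ge\varphi_g$. Chebyshev's sum inequality and the inequality of means therefore give
\[
\sum_fp_f\varphi_f\ge\frac1m\sum_f\varphi_f\ge\Big(\prod_f\varphi_f\Big)^{1/m}.
\]
Combining the last two displays, we get $\prod_fy_f\varphi_f\le\min(1,Y)^m\prod_fp_f$.

Now change variables to $(Y,p)$. We have $Y\le m$ and $dy/\prod_f y_f=(dY/Y)\,dp/\prod_fp_f$. The integral of $\prod_fp_f^{q-1}$ over the simplex is $((q-1)!)^m/(n-1)!$. Hence (\ref{integral}) is at most
\[
n\,\E H(\pi)\int_0^m\min(1,Y)^n\,\frac{dY}{Y}=(1+n\ell)\,\E H(\pi).\qedhere
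\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{pointer}]
Given the scores of the matched pairs, stability imposes a separate condition on each worker's ranking and remaining scores. The value $\nx_\mu(f)$ depends only on these data for the marginal worker of $f$. This proves independence.

Let $g\ne f$, and put
\[
h(v)=\prod_{i\ne f,g}(1-vy_i),\qquad\psi=\int_0^1vh(v)\,dv .
\]
Let $v$ be the label that the marginal worker of $f$ gives to $g$. She is in no blocking pair and $\nx_\mu(f)=g$ exactly when $g$ admits her, the label of $f$ is below $v$, and no other firm with a label below $v$ admits her. So the conditional probability of $\nx_\mu(f)=g$ is $y_g\psi/\varphi_f$.

Since $-h'\ge(Y-y_f-y_g)h$, integration by parts gives
\[
(Y-y_f-y_g)\psi\le\int_0^1h(v)\,dv=\varphi_f+y_g\psi .
\]
Thus $\varphi_f\ge Y(1-3\max_ip_i)\psi$, which proves the bound.
\end{proof}

\begin{proof}[Proof of Lemma \ref{mono}]
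We prove the inequality for the polynomial $Z$ of any family of faces of $[0,1]^r$ that is closed under taking faces. We use induction on $r$. If $r=0$, then $Z$ is $0$ or $1$.

Otherwise, split the family according to whether the last coordinate of a face is $0$, is $1$, or is free. Projecting gives three closed families, and $Z=Z_0+Z_1+zZ_*$. The third family is contained in each of the other two. Let $u,v,w$ be the values of $Z_0,Z_1,Z_*$ at $z_0$, so that $u,v\ge w\ge0$. By induction, it suffices to show that
\[
u^\theta+v^\theta+zw^\theta\le(u+v+z_0w)^\theta .
\]
Equality holds when $u=v=w$. Since $\theta\ge1$, the right side grows at least as fast as the left side when $u$ or $v$ increases.
\end{proof}

\begin{proof}[Proof of Lemma \ref{stop}]
We show that w.h.p. the three conditions hold at all times $t\le\min(T,n)$.

\textbf{Condition (i).} We first bound the length of Step 1 by the coupon collector argument of L.~B. Wilson \cite{W72}. Step 1 ends once every firm has received $q$ proposals. A firm that has received fewer has rejected nobody. So the current proposer has not tried it, and she chooses it with probability at least $1/m$. By a Chernoff bound and a union bound over the firms, w.h.p. Step 1 uses at most $n\ell^2$ proposals.

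The scores of successive proposals are independent and uniform. Among the first $2n\ell^2$ of them, the expected number below $2/\ell^3$ is at most $4n/\ell$. So w.h.p. this number is at most $n/2$. A firm with cutoff below $2/\ell^3$ accounts for $q$ of these scores. Hence at least $m/2$ firms have cutoff at least $2/\ell^3$, which gives (i).

\textbf{Condition (ii).} Fix a matching $\mu$ and condition on the scores of its pairs, assuming that $Y\ge m/\ell^3$. Fix a worker $w$, and put $f=\mu(w)$ and $r=\lfloor\ell^6\rfloor-1$. Her best $r$ firms other than $f$ form a uniform random subset. By Maclaurin's inequality, none of them admits her with probability at most
\[
\Big(1-\frac{Y-1}{m}\Big)^r\le e^{-\ell^3/2}.
\]
Conditioning on stability multiplies this bound by at most $1/\varphi_f\le m$.

Sum over the workers and apply Lemma \ref{first}. Since $(1+n\ell)nme^{-\ell^3/2}\to0$, w.h.p. the following holds in every stable matching with $Y\ge m/\ell^3$: each worker is admitted by one of her best $\ell^6$ firms. In the procedure, no worker has proposed beyond the best firm that admits her. So (ii) follows from (i).

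\textbf{Condition (iii).} Suppose that $t<T$ and that the path has weight above $\sqrt m+1$. Its shortest initial segment of weight at least $\sqrt m$ has weight at most $\sqrt m+1$. The next proposal is a successful proposal to this segment with probability at least
\[
\frac{\sqrt m-\ell^6}{m}\ge\frac1{2\sqrt m}.
\]
If it is, the weight of the path drops to at most $\sqrt m+1$.

Each proposal adds at most $1$ to the weight. So a failure of (iii) requires at least $\sqrt m\,\ell^3/2$ consecutive proposals that miss this opportunity. The probability that this happens by time $n$ is at most $(n+1)e^{-\ell^3/4}\to0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{test}]
Condition on $\mathcal H_t$. We may assume that $T>t$. Throughout the proof, $y$, $Y$ and $p$ refer to $\mu_s$. By (i), $\max_fp_f\le\ell^3/m$.

\textbf{Step 1: Runs and cycles.} A proposal after time $s$ is a \textit{hit} if its firm $f$ and its score $U$ satisfy $U<y_f$. Every successful proposal is a hit, because cutoffs never increase. A firm is \textit{used} if it was on the path at time $s$ or has been hit since. A hit is \textit{stale} if its firm was already used, and \textit{fresh} otherwise. A \textit{run} is the sequence of fresh hits between two consecutive stale hits after time $t$. The run \textit{closes} if the stale hit that ends it goes to one of its own firms.

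An unused firm is off the path and has the same workers as in $\mu_s$. So a fresh hit at $f$ is successful and appends $f$ to the path. The marginal worker of $f$ then becomes active, and she has proposed only down to $f$. She stays active until the next hit, which must go to $\nx_{\mu_s}(f)$.

No elimination takes place inside a run. Hence a closing run ends with the elimination of a cycle of $\Phi(\mu_s)$. The firms of this cycle were unchanged during $[s,t]$, while the other cutoffs could only fall. So the cycle belongs to $\Phi(\mu_u)$ for every $u\in[s,t]$. It therefore suffices to find $d$ closing runs in $(t,t+b\tau]$.

\textbf{Step 2: Independent proposals.} By (ii), we can couple the next $b\tau$ proposals with independent uniform elements of $F\times(0,1)$ so that they agree until time $T$, except with probability
\begin{equation}\label{couple}
b\tau\ell^6/m\le m^{-\varepsilon}\ell^7 .
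\end{equation}
Hits and runs depend only on the sequence of firms and scores. From now on we study them for the independent sequence. Each of its elements is a hit with probability $Y/m\ge\ell^{-3}$, and the firm of a hit has distribution $p$.

Let $S$ be the total $p$-mass of the used firms, and put
\[
S_0=\frac{2\tau\ell^3}{m},\qquad S_1=\frac{b\tau}{m\ell^4}\le\frac14 .
\]
By (i) and (iii), at time $t$ we have $S\le(\sqrt m\,\ell^3+\tau)\ell^3/m\le S_0$. The following two statements hold w.h.p., uniformly in the history.

First, $S\ge S_1$ at time $t+b\tau$. Indeed, while $S\le1/4$, the unused firms with $p_f\ge1/(2m)$ have mass at least $1/4$. Each proposal hits one of them with probability at least $1/(4\ell^3)$. Only $2b\tau/\ell^4$ such hits are needed, so a Chernoff bound applies.

Second, once $S\ge S_0$, every stretch of consecutive fresh hits adds at most $m^{-2\varepsilon}S_0$ to $S$. Indeed, each hit is then stale with probability at least $S_0$. So the probability of seeing $\lceil\ell^2/S_0\rceil$ consecutive fresh hits is at most $me^{-\ell^2}$. A shorter stretch adds at most $\ell^5/(mS_0)$, and $mS_0^2\ge m^{2\varepsilon}\ell^6$.

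\textbf{Step 3: Closing runs are independent.} Record which proposals are fresh hits, which are stale hits, and the firms of the fresh hits. This record determines the used set at all times, and hence whether the two statements of Step 2 hold. Fix a record for which they do.

Given the record, the firms of the stale hits are independent. Each has distribution $p$ restricted to the current used set. Let $s_0\le s_1\le\cdots\le s_r$ be the values of $S$ at the successive stale hits for which $S\ge S_0$. By Step 2,
\[
s_0\le2S_0,\qquad s_r\ge S_1/2,\qquad\ln(s_i/s_{i-1})\le m^{-2\varepsilon}.
\]
The run that ends at $s_i$ has mass $s_i-s_{i-1}$. It closes with probability $1-s_{i-1}/s_i$, independently of the others.

So the number of these runs that close is distributed as the number of intervals $[\ln s_{i-1},\ln s_i)$ that contain a point of a Poisson process of rate $1$. The intervals cover the segment $[\ln(2S_0),\ln(S_1/2))$, whose length is
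\[
\Lambda=\ln\frac{b}{8\ell^7}=(\delta+o(1))\ell .
\]
By Stirling's formula, this segment contains exactly $d$ points with probability
\[
e^{-\Lambda}\Lambda^d/d!=m^{-\delta I(a)+o(1)}.
\]
Given that it does, two of these points share an interval with probability at most $d^2m^{-2\varepsilon}/\Lambda=o(1)$.

Thus the independent sequence has at least $d$ closing runs with probability at least $m^{-\delta I(a)+o(1)}$, uniformly in $s,t,\tau$ and the history. Since $\delta I(a)<\varepsilon$, subtracting the error (\ref{couple}) leaves a bound of the same form.
\end{proof}

\begin{proof}[Proof of Lemma \ref{long}]
Use the notation of the previous proof with $s=t=0$, and let $k=\lceil\sqrt{m\ell}\rceil$. W.h.p. the independent sequence has $k$ hits among its first $k\ell^4$ elements. By (ii) and Lemma \ref{stop}, w.h.p. these elements agree with the actual proposals.

List $f_0$, followed by the firms of these $k$ hits. The first repetition in the list closes a cycle of $\Phi(\mu_0)$. By (\ref{mac}), there is no repetition with probability at most $e^{-k(k-1)/(2m)}\to0$. The probability that some hit repeats one of the preceding $\sqrt m/\ell^4$ entries is at most
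\[
k\cdot\frac{\sqrt m}{\ell^4}\cdot\frac{\ell^3}{m}=O(\ell^{-1/2}).
\]
So w.h.p. the cycle exists and has at least $\sqrt m/\ell^4$ firms.
\end{proof}

\end{document}
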